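\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A square root law for the locally damped wave equation\\ with time-dependent time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation in a bounded domain of $\RR^d$, $d\ge2$, with a frictional damping of size $a\ge1$ and a delay feedback of size $k$. Both act outside a nonempty, smooth, compactly contained subdomain. We ask how large $k$ can be if the energy has to decay exponentially for every bounded continuous time delay, of any size. For constant delays the classical condition is $|k|<a$. We prove that for arbitrary delays the threshold has exact order $\sqrt a$. If $|k|\le c_1\sqrt a$, the model is exponentially stable for all such delays. If $|k|\ge c_2\sqrt a$, there is a smooth periodic delay, whose size depends on $a$ and $k$, for which it is exponentially unstable. The constants $c_1,c_2$ depend only on the geometry.
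\end{abstract}

\section{Introduction}

Feedback laws rarely act instantaneously, and for hyperbolic equations the resulting lag cannot be neglected: exponential stability may be lost however small the delay is (see \cite{Datko,DLP}). The usual remedy is to pair the delay feedback with an undelayed damping which dominates it. Here we determine how strong this domination has to be when the damping is localized and the delay may vary at any speed.

Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded open set with $C^2$ boundary, and let $D$ be a nonempty open set with $C^\infty$ boundary such that $\overline D\subset\Omega$. The damping region is the neighborhood of the boundary
\[
\OO:=\Omega\setminus\overline D,
\]
and $\chi$ denotes its characteristic function. By a \emph{time delay} we mean a continuous function $\tau$ on $[0,+\infty)$ with $0\le\tau(t)\le\bar\tau$ for some $\bar\tau>0$. We study the model
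\begin{equation}\label{wave}
\begin{array}{ll}
u_{tt}(x,t)-\Delta u(x,t)+a\chi(x)u_t(x,t)+k(t)\chi(x)u_t(x,t-\tau(t))=0&\text{in }\Omega\times(0,+\infty),\\[2pt]
u(x,t)=0&\text{on }\partial\Omega\times(0,+\infty),\\[2pt]
(u,u_t)(\cdot,t)=f(t)&\text{for }t\in[-\bar\tau,0],
\end{array}
\end{equation}
where $a\ge1$ is a constant and $k$ is real and locally integrable.

Suppose for the moment that $k$ is constant. For a constant delay of any size, the energy method of Nicaise and Pignotti \cite{NP06} gives exponential stability when $|k|<a$. For delays with $\tau'\le c<1$, the corresponding condition is $|k|<a\sqrt{1-c}$ (see \cite{FNV,NP11,NPV} for internal and boundary feedbacks). Both conditions involve only the ratio $|k|/a$.

A perturbative approach was developed in \cite{P12,NP15,KP}, and Continelli and Pignotti \cite{CP} freed it from every assumption on $\tau'$. Problem \eqref{wave} is among their examples. For constant $k$ their hypothesis reads
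\begin{equation}\label{CP}
Me^{\omega\bar\tau}|k|<\omega,
\end{equation}
where $Me^{-\omega t}$ bounds the undelayed semigroup. A hypothesis of the same form is used in the recent paper \cite{CBP}. Because of overdamping, \eqref{CP} only allows $|k|=O(1/a)$ (see Remark \ref{over}). So these results do not tell whether a stronger damping helps at all against an arbitrary delay.

Let $k_*(a)$ be the supremum of the numbers $\kappa\ge0$ such that all solutions of \eqref{wave} decay exponentially, for every constant $k$ with $|k|\le\kappa$ and every time delay. We prove that
\begin{equation}\label{main}
c_1\sqrt a\ \le\ k_*(a)\ \le\ c_2\sqrt a,\qquad\forall\,a\ge1,
\end{equation}
with positive constants depending only on $\Omega$ and $D$. The lower bound (Theorem \ref{stability}) improves the range \eqref{CP} by a factor of order at least $a^{3/2}$. It is independent of $\bar\tau$, and it also holds for time-dependent coefficients whose $L^2$ norms on unit intervals are at most $c_1\sqrt a$. The upper bound (Theorem \ref{instability}) shows that, without a restriction on $\tau'$, no bound on the ratio $|k|/a$ guarantees stability for all $a$. The square root is due to the undamped region: if $D$ is empty, $|k|<a/2$ suffices (Section \ref{full}). To the best of our knowledge, both inequalities in \eqref{main} are new.

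The mechanism can be described informally as follows. A velocity profile of unit norm, placed in a layer of width $1/a$ along $\partial D$, sends a fixed fraction of its energy into $D$. In dimension $d\ge2$ this energy comes back along chords of different lengths. Thus a signal of size $1$ and duration $1/a$ produces an echo of size $a^{-1/2}$ and duration $1$. The $L^2$ norms in time are comparable, but the $L^1$ norm has grown by a factor $\sqrt a$. A varying delay can replay the same past values many times, and so it is sensitive to the $L^1$ norm.

The use of $L^1$ norms of impulse responses against time-varying perturbations is classical in control theory (see \cite{DO}, and \cite{Briat} for delays). Our matrix-weighted averages of the impulse response are akin to the lower bounds for the $p$-radius in \cite{OPJ}, and we turn them into delays with Krivine's rounding device \cite{Krivine}. The stability proof needs resolvent estimates which are uniform in $a$ and in the frequency. We obtain them from the multiplier method \cite{Lions} and a one-sided trace inequality. The latter is related to the bounds on Neumann data in \cite{Tataru,CHT}, and is proved by a convexity argument in the spirit of \cite{AN}. Strongly absorbing regions are studied, with a different purpose, in \cite{NN}.

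Section \ref{well} fixes the functional setting. Sections \ref{stab} and \ref{instab} contain, respectively, the proofs of the lower and of the upper bound in \eqref{main}. In Section \ref{examples} we discuss dilated domains and the fully damped equation.

\section{Well-posedness}\label{well}

Let $H=H^1_0(\Omega)\times L^2(\Omega)$, with $\|(u,v)\|^2=\|\nabla u\|^2+\|v\|^2$, and let $Y=L^2(\OO)$, regarded as a subspace of $L^2(\Omega)$. These spaces are real, and are complexified when we deal with spectra and resolvents. We write $\|\cdot\|_D$ and $\|\cdot\|_\OO$ for the norms of $L^2(D)$ and $L^2(\OO)$. The letters $C,c$ denote positive constants depending only on $\Omega$ and $D$.

Define $J:Y\to H$ by $J\psi=(0,\psi)$, so that $J^*(u,v)=\chi v$. Set
\[
A_0(u,v)=(v,\Delta u),\qquad A=A_0-aJJ^*,
\]
on the domain $(H^2\cap H^1_0)(\Omega)\times H^1_0(\Omega)$. The operator $A_0$ is skew-adjoint. The operator $A$ has compact inverse and generates a contraction semigroup $S(t)$. Since $\OO$ is a neighborhood of the boundary,
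\begin{equation}\label{decay}
\|S(t)\|\le Me^{-\omega t},\qquad t\ge0,
\end{equation}
for some $M\ge1$ and $\omega>0$ which depend on $a$ (see e.g.\ \cite{Zuazua}).

With $U=(u,u_t)$, problem \eqref{wave} becomes $U'(t)=AU(t)-k(t)JJ^*U(t-\tau(t))$. By \cite[Theorem 2.1]{CP}, for every $f\in C([-\bar\tau,0];H)$ there is a unique continuous function $U:[-\bar\tau,+\infty)\to H$ which extends $f$ and satisfies
\begin{equation}\label{Du}
U(t)=S(t)f(0)-\int_0^tS(t-s)\,k(s)JJ^*U(s-\tau(s))\,ds,\qquad t\ge0.
\end{equation}
Our analysis is based on the impulse response
\[
G(t):=J^*S(t)J:Y\to Y.
\]
The isometry $\Sigma(u,v)=(-u,v)$ satisfies
\begin{equation}\label{sym}
A^*=\Sigma A\Sigma,\qquad\Sigma J=J.
\end{equation}
Hence every $G(t)$ is self-adjoint. Moreover, the energy identity $\frac{d}{dt}\|S(t)U_0\|^2=-2a\|J^*S(t)U_0\|^2$ gives
\begin{equation}\label{L2}
\int_0^\infty\|G(t)\psi\|^2dt\le\frac{\|\psi\|^2}{2a},\qquad\forall\,\psi\in Y.
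\end{equation}

\section{Exponential stability}\label{stab}

Although $\omega\to0$ as $a\to\infty$, we will show that the tail of the integral \eqref{L2} decays on a time scale independent of $a$. We begin with a one-sided trace inequality. Let $\nu$ be the outer unit normal of $D$.

\begin{Lemma}\label{trace}
Let $u\in H^2(D)$, $\lambda\in\RR$, $F=-\Delta u-\lambda^2u$ and $\EE_D=\|\nabla u\|_D^2+(1+\lambda^2)\|u\|_D^2+\|F\|_D^2$. Then
\[
-\Re\int_{\partial D}\bar u\,\partial_\nu u\,d\sigma\le C\,\EE_D^{1/2}\,\|u\|_{L^2(\partial D)}.
\]
\end{Lemma}

\begin{proof}
By density we may assume $u\in C^\infty(\overline D)$. We use normal coordinates $x=\sigma-r\nu(\sigma)$, with $(r,\sigma)\in[0,r_0]\times\partial D$. Then $dx=j\,dr\,d\sigma$ with $j(0,\cdot)=1$, and $\Delta=j^{-1}\partial_r(j\partial_r)+\Delta_r$, where $\Delta_r$ is the Laplace--Beltrami operator of the level surface. Set $w=j^{1/2}u$ and $\tilde F=j^{1/2}F$, seen as functions of $r$ with values in $L^2(\partial D)$. In this proof, unlabelled norms and scalar products are those of $L^2(\partial D)$. We have
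\[
w''=L(r)w-\tilde F,\qquad L(r)=-j^{1/2}\Delta_rj^{-1/2}+j^{-1/2}(j^{1/2})''-\lambda^2.
\]
The operator $L(r)$ is symmetric, and $|\langle L'(r)w,w\rangle|\le C\|w\|^2_{H^1(\partial D)}$. The function $\mathcal N=\|w'\|^2-\langle Lw,w\rangle$ satisfies
\[
\mathcal N'=-2\Re\langle\tilde F,w'\rangle-\langle L'w,w\rangle,
\]
so that $\int_0^{r_0}(|\mathcal N|+|\mathcal N'|)\,dr\le C\EE_D$. Hence there is $K$, depending only on $D$, such that
\begin{equation}\label{K}
\max_{[0,r_0]}|\mathcal N|\le K^2\EE_D,\qquad\int_0^{r_0}\|w'\|^2dr\le r_0K^2\EE_D.
\end{equation}

Let $y=\|w\|$. We may suppose $y(0)>0$. Wherever $y>0$ we have $|y'|\le\|w'\|$ and
\[
yy''+(y')^2=2\|w'\|^2-\mathcal N-\Re\langle\tilde F,w\rangle\ge2(y')^2-K^2\EE_D-\|\tilde F\|\,y.
\]
Therefore $y''\ge-\|\tilde F\|$ at the points where $y>0$ and $y'\ge K\EE_D^{1/2}$. Note also that $\int_0^{r_0}\|\tilde F\|\,dr\le(r_0\EE_D)^{1/2}$.

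Assume that $y'(0)>(K+r_0^{1/2})\EE_D^{1/2}$. As long as $y'>K\EE_D^{1/2}$, we get $y\ge y(0)$ and $y'\ge y'(0)-(r_0\EE_D)^{1/2}>K\EE_D^{1/2}$. By continuity these inequalities hold on all of $[0,r_0]$, which contradicts the second bound in \eqref{K}. Thus
\[
\Re\langle w'(0),w(0)\rangle=y'(0)y(0)\le C\EE_D^{1/2}\|u\|_{L^2(\partial D)}.
\]
Since $w'(0)=-\partial_\nu u+\frac12j'(0)u$ and $\|u\|_{L^2(\partial D)}\le C\EE_D^{1/2}$, the lemma follows.
\end{proof}

\begin{Lemma}\label{Helm}
Let $u\in(H^2\cap H^1_0)(\Omega)$, $\lambda\in\RR$ and $F=-\Delta u-\lambda^2u$. Set
\[
E=\|\nabla u\|^2+\lambda^2\|u\|^2,\qquad p=\|u\|_\OO,\qquad\varphi=\|F\|_\OO+(1+|\lambda|)p.
\]
Then $E\le C\big(\|F\|_D^2+|\lambda|\varphi p+\varphi^{3/2}p^{1/2}\big)$.
\end{Lemma}

\begin{proof}
Let $\EE=E+\|F\|_D^2$ and $q=\|u\|_{H^1(\OO)}$. By Poincar\'e's inequality, $\EE_D\le C\EE$. Green's formula in $\OO$ gives
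\[
q^2=(1+\lambda^2)p^2+\Re\int_\OO F\bar u\,dx-\Re\int_{\partial D}\bar u\,\partial_\nu u\,d\sigma.
\]
From Lemma \ref{trace} and the trace inequality $\|u\|^2_{L^2(\partial D)}\le Cpq$, we obtain $q^2\le\lambda^2p^2+\varphi p+C(\EE pq)^{1/2}$. Hence
\begin{equation}\label{q}
q\le C\big(|\lambda|p+(\varphi p)^{1/2}+(\EE p)^{1/3}\big).
\end{equation}

Next, let $\eta\in C_c^\infty(\Omega)$ be equal to $1$ on $D$, and let $m(x)=\eta(x)x$. Integrating by parts,
\begin{align*}
\Re\int_\Omega F\big(2m\cdot\nabla\bar u+(d-1)\eta\bar u\big)dx
=\Re\int_\Omega\Big[&2\sum_{i,j}\partial_im_j\,\partial_iu\,\partial_j\bar u+(d-1)\bar u\,\nabla\eta\cdot\nabla u\\
&+\big((d-1)\eta-\operatorname{div}m\big)\big(|\nabla u|^2-\lambda^2|u|^2\big)\Big]dx.
\end{align*}
On $D$ the integrand on the right equals $|\nabla u|^2+\lambda^2|u|^2$. Therefore $E\le C(\|F\|_DE^{1/2}+\|F\|_\OO\,q+q^2+\lambda^2p^2)$, and so
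\begin{equation}\label{mult}
\EE\le C\big(\|F\|_D^2+\varphi q+q^2+\lambda^2p^2\big).
\end{equation}

Set $\mathcal B=|\lambda|\varphi p+\varphi^{3/2}p^{1/2}$. Since $(1+|\lambda|)p\le\varphi$, each of $\lambda^2p^2$, $\varphi p$ and $p^2$ is at most $\mathcal B$. Inserting \eqref{q} in \eqref{mult}, we find
\[
\EE\le C\big(\|F\|_D^2+\mathcal B+\mathcal B^{2/3}\EE^{1/3}+\mathcal B^{1/3}\EE^{2/3}\big),
\]
and we conclude by Young's inequality.
\end{proof}

For $\lambda\in\RR$, let $R(\lambda)=(i\lambda-A)^{-1}$.

\begin{Lemma}\label{res}
For every $a\ge1$,
\begin{align}
\|R(\lambda)J\|^2+\|J^*R(\lambda)\|^2&\le C\big(a^{-1}+(a|\lambda|)^{-1/2}\big),&&\lambda\ne0,\label{res1}\\
\|R(\lambda)\|&\le C,&&|\lambda|\ge a.\label{res2}
\end{align}
\end{Lemma}

\begin{proof}
By \eqref{sym}, $R(\lambda)^*=\Sigma R(-\lambda)\Sigma$. So in \eqref{res1} it is enough to estimate the first term. For $g\in L^2(\Omega)$ we have $R(\lambda)(0,g)=(u,i\lambda u)$, where
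\[
-\Delta u-\lambda^2u+ia\lambda\chi u=g.
\]
We use the notation of Lemma \ref{Helm}, so that $E=\|R(\lambda)(0,g)\|^2$. Multiplying by $\bar u$ and taking imaginary parts,
\begin{equation}\label{im}
a|\lambda|p^2\le|\langle g,u\rangle|.
\end{equation}
Fix $\lambda_0\in(0,1]$ such that $2\lambda_0^2$ does not exceed the first Dirichlet eigenvalue of $\Omega$.

\smallskip\noindent{\bf Case 1.} Let $0<|\lambda|<\lambda_0$ and $g\in Y$. Then $E\le3(\|\nabla u\|^2-\lambda^2\|u\|^2)\le3\|g\|p$. Since $p\le CE^{1/2}$, we get $E\le C\|g\|^2$. By \eqref{im} we also get $E\le3\|g\|^2/(a|\lambda|)$. The geometric mean of these two bounds gives \eqref{res1}.

\smallskip\noindent{\bf Case 2.} Let $|\lambda|\ge\lambda_0$, and set $w=\|g\|_\OO+a|\lambda|p$. Then $\|F\|_D=\|g\|_D$, $\varphi\le Cw$ and $p\le w/(a|\lambda|)$. Lemma \ref{Helm} yields
\[
E\le C\|g\|_D^2+C\big(a^{-1}+(a|\lambda|)^{-1/2}\big)w^2.
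\]
By \eqref{im}, $(a|\lambda|p)^2\le a\|g\|_DE^{1/2}+\|g\|_\OO\,a|\lambda|p$, and hence
\[
w^2\le C\big(\|g\|_\OO^2+a\|g\|_DE^{1/2}\big).
\]
For $g\in Y$ these two inequalities give \eqref{res1}.

If $|\lambda|\ge a$, they give $E\le C\|g\|^2$ for every $g\in L^2(\Omega)$. Passing to adjoints, we deduce that $(u,v)=R(\lambda)(g_1,g_2)$ satisfies $\|v\|\le C\|(g_1,g_2)\|$ for all $(g_1,g_2)\in H$. Finally, $-\Delta u=g_2-i\lambda v-a\chi v$ and $i\lambda u=v+g_1$. As $|\lambda|\ge a\ge1$,
\[
\|\nabla u\|^2\le\big(\|g_2\|+2\|v\|\big)\big(\|v\|+\|g_1\|_{L^2(\Omega)}\big)\le C\|(g_1,g_2)\|^2.
\]
This proves \eqref{res2}.
\end{proof}

\begin{Lemma}\label{tail}
For all $a\ge1$, $T\ge1$ and $\psi\in Y$,
\[
\int_T^{2T}\|G(t)\psi\|^2dt\le\frac{C}{a\,T^{3/2}}\,\|\psi\|^2.
\]
\end{Lemma}

\begin{proof}
Let $\|\psi\|=1$, and set
\[
\Phi(\lambda)=\int_0^\infty e^{-i\lambda t}G(t)\psi\,dt=J^*R(\lambda)J\psi.
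\]
Then $\Phi'=-iJ^*R(\lambda)^2J\psi$. From \eqref{im} and \eqref{res1},
\begin{equation}\label{low}
\|\Phi(\lambda)\|\le a^{-1}\quad(\lambda\in\RR),\qquad\|\Phi'(\lambda)\|\le C(a|\lambda|)^{-1/2}\quad(0<|\lambda|\le3a).
\end{equation}
For $|\lambda|\ge a$, the identity $R(\lambda)=(I+R(\lambda))(1+i\lambda-A)^{-1}$ and Lemma \ref{res} give
\[
\|\Phi'(\lambda)\|^2\le Ca^{-1}\|(1+i\lambda-A)^{-1}J\psi\|^2.
\]
Hence, by Plancherel's theorem,
\begin{equation}\label{high}
\int_{|\lambda|\ge a}\|\Phi'(\lambda)\|^2d\lambda\le\frac Ca\int_0^\infty e^{-2t}\|S(t)J\psi\|^2dt\le\frac Ca.
\end{equation}

Let $\varepsilon=1/T\le1$. We have $\int_\lambda^{\lambda+\varepsilon}|\mu|^{-1/2}d\mu\le C\varepsilon|\lambda|^{-1/2}$ for every $\lambda\neq0$. So, for $0<|\lambda|\le2a$, \eqref{low} implies
\[
\|\Phi(\lambda+\varepsilon)-\Phi(\lambda)\|^2\le C\min\Big\{\frac1{a^2},\frac{\varepsilon^2}{a|\lambda|}\Big\}\le Ca^{-5/4}\varepsilon^{3/2}|\lambda|^{-3/4}.
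\]
The integral of the left-hand side over $|\lambda|\le2a$ is thus at most $C\varepsilon^{3/2}/a$. By \eqref{high}, its integral over $|\lambda|\ge2a$ is at most $C\varepsilon^2/a$. Using Plancherel's theorem again,
\[
\int_0^\infty|e^{-i\varepsilon t}-1|^2\,\|G(t)\psi\|^2dt\le C\varepsilon^{3/2}/a.
\]
It remains to observe that $|e^{-i\varepsilon t}-1|\ge2\sin\frac12$ on $[T,2T]$.
\end{proof}

\begin{Theorem}\label{stability}
There is $c_1>0$, depending only on $\Omega$ and $D$, with the following property. Let $a\ge1$, and assume that
\begin{equation}\label{hyp}
\Big(\int_t^{t+1}|k(s)|^2ds\Big)^{1/2}\le c_1\sqrt a,\qquad\forall\,t\ge0.
\end{equation}
Then, for every time delay $\tau\le\bar\tau$ and every $f\in C([-\bar\tau,0];H)$, the solution of \eqref{wave} satisfies
\[
\|U(t)\|\le C_a\,e^{-\beta_at/(1+\bar\tau)}\max_{[-\bar\tau,0]}\|f\|,\qquad t\ge0,
\]
where $C_a,\beta_a>0$ depend only on $a$, $\Omega$ and $D$.
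\end{Theorem}

\begin{proof}
Let $\psi\in Y$ with $\|\psi\|=1$. We apply the Cauchy--Schwarz inequality on $[0,1]$ and on each interval $[2^j,2^{j+1}]$. By \eqref{hyp}, \eqref{L2} and Lemma \ref{tail},
\begin{equation}\label{gain}
\int_0^t|k(t-s)|\,\|G(s)\psi\|\,ds\le Cc_1\Big(1+\sum_{j\ge0}2^{j/2}2^{-3j/4}\Big)\le\frac14,
\end{equation}
provided $c_1$ is small enough. For $0<\beta\le\omega/2$, \eqref{decay} gives $(e^{\beta s}-1)\|G(s)\|\le M\beta se^{-\omega s/2}$. So we can choose $\beta_a\in(0,\omega/2]$, with $e^{\beta_a}\le2$, such that
\[
\int_0^te^{\beta_as}|k(t-s)|\,\|G(s)\psi\|\,ds\le\frac13
\]
for all $t\ge0$, all unit vectors $\psi$ and all $k$ satisfying \eqref{hyp}.

Set $\beta=\beta_a/(1+\bar\tau)$, $y=J^*U$ and $\tilde y(t)=\max_{-\bar\tau\le r\le t}e^{\beta r}\|y(r)\|$. Since $G(s)$ is self-adjoint, \eqref{Du} yields
\[
e^{\beta t}|\langle y(t),\psi\rangle|\le M\|f(0)\|+e^{\beta\bar\tau}\,\tilde y(t)\int_0^te^{\beta s}|k(t-s)|\,\|G(s)\psi\|\,ds\le M\|f(0)\|+\frac23\,\tilde y(t).
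\]
Taking the supremum over $\psi$ and over earlier times, we get $\tilde y(t)\le3M\max\|f\|$. Then, by \eqref{Du} again,
\[
e^{\beta t}\|U(t)\|\le M\|f(0)\|+6M^2\max\|f\|\int_0^te^{-\omega s/2}|k(t-s)|\,ds.
\]
By \eqref{hyp}, the last integral is bounded by a constant depending only on $a$, $\Omega$ and $D$.
\end{proof}

\begin{Remark}
The same proof applies if the delay feedback acts only on a subset $\tilde\OO\subset\OO$.
\end{Remark}

\begin{Remark}\label{over}
Let us check that \eqref{CP} forces $|k|=O(1/a)$. Fix $v\in C_c^\infty(\OO)$ with $\|v\|=1$, and let $\mu=\|\nabla v\|^2$. The lowest Dirichlet eigenvalue of $-\Delta+z^2+az\chi$ is continuous in $z\in\RR$ and positive at $z=0$. If $a^2>4\mu$, testing with $v$ shows that it is negative at $z=-2\mu/a$. Hence $A$ has an eigenvalue in $(-2\mu/a,0)$, and $\omega<2\mu/a$.
\end{Remark}

\section{Instability}\label{instab}

In this section $k$ is a real constant. We say that a time delay is \emph{destabilizing} if \eqref{wave} has a solution with
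\[
\limsup_{t\to+\infty}\frac1t\log\|U(t)\|>0.
\]

\subsection{An instability criterion}

For a real $N\times N$ matrix $\Gamma$, let $\|\Gamma\|$ be its operator norm and let
\[
\|\Gamma\|_*=\max\Big\{\sum_{i,j}\Gamma_{ij}\Theta_{ij}\ :\ \Theta\in\RR^{N\times N},\ \|\Theta\|\le1\Big\}
\]
be its trace norm. The next lemma is a variant of the argument of Krivine \cite{Krivine}.

\begin{Lemma}\label{perm}
For every $\Gamma\in\RR^{N\times N}$ there is a permutation $\Pi$ of the set $\{-1,1\}^N$ such that
\[
2^{-N}\sum_{\xi\in\{-1,1\}^N}\ \sum_{i,j}\Gamma_{ij}\,\xi_i\,\Pi(\xi)_j\ge\frac12\|\Gamma\|_*.
\]
\end{Lemma}

\begin{proof}
Let $\Theta$ attain the maximum defining $\|\Gamma\|_*$, and let $c_0=\log(1+\sqrt2)$. The operator norm is submultiplicative for the entrywise product. So the matrix $\Theta'=(\sin(c_0\Theta_{ij}))$ has norm at most $\sinh c_0=1$. Hence there are jointly Gaussian vectors $g,g'$, each standard in $\RR^N$, with $\mathbb E\,g_ig'_j=\Theta'_{ij}$.

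Their vectors of signs $\xi,\xi'$ are uniformly distributed on $\{-1,1\}^N$, and
\[
\mathbb E\,\xi_i\xi_j'=\frac2\pi\arcsin\Theta'_{ij}=\frac{2c_0}\pi\,\Theta_{ij}.
\]
Since $2c_0/\pi>1/2$, we get $\mathbb E\sum\Gamma_{ij}\xi_i\xi'_j\ge\frac12\|\Gamma\|_*$. The joint law of $(\xi,\xi')$, multiplied by $2^N$, is a doubly stochastic matrix. By Birkhoff's theorem it is a convex combination of permutation matrices, and one of these has the required property.
\end{proof}

\begin{Theorem}\label{criterion}
Let $\psi_1,\dots,\psi_N$ and $\psi'_1,\dots,\psi'_N$ be two orthonormal families in $Y$, and let $\Gamma_{ij}(s)=\langle G(s)\psi_i,\psi'_j\rangle$. If
\begin{equation}\label{crit}
\frac{|k|}N\int_0^\infty\|\Gamma(s)\|_*\,ds>2,
\end{equation}
then there is a destabilizing time delay which is $C^\infty$, periodic and strictly positive.
\end{Theorem}

\begin{proof}
{\bf Step 1.} For $\xi\in\{-1,1\}^N$ let $x_\xi=\sum_i\xi_i\psi_i$ and $x'_\xi=\sum_j\xi_j\psi'_j$. The matrix $\Gamma(s)$ is continuous in $s$ and decays exponentially. By Lemma \ref{perm} and \eqref{crit}, there is a family of permutations $\Pi_s$, piecewise constant in $s\in[0,\infty)$ with finitely many jumps, such that
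\begin{equation}\label{big}
|k|\int_0^\infty\sum_\xi\langle G(s)x_\xi,x'_{\Pi_s(\xi)}\rangle\,ds>N2^N.
\end{equation}
Let $n=2^{N+1}$, and identify $\{1,\dots,n\}$ with the disjoint union of two copies of $\{-1,1\}^N$. Let $\sigma_s$ be the involution which acts as $\Pi_s$ from the first copy to the second, and as $\Pi_s^{-1}$ from the second to the first. Define $T$ on $Y^n$ and $\tilde T$ on $H^n$ by
\[
(Tz)_l=-k\int_0^\infty G(s)z_{\sigma_s(l)}\,ds,\qquad(\tilde TZ)_l=-k\int_0^\infty S(s)JJ^*Z_{\sigma_s(l)}\,ds.
\]
Both operators are compact, because $\int_{s'}^{s''}S(s)\,ds=A^{-1}(S(s'')-S(s'))$, with $S(\infty)=0$. The operator $T$ is self-adjoint, because $G(s)$ is self-adjoint and $\sigma_s$ is an involution.

The vector $z=((x_\xi),(x'_\xi))$ has $\|z\|^2=2N2^N$, and $|\langle Tz,z\rangle|>\|z\|^2$ by \eqref{big}. Therefore $T$ has an eigenvector $z^0$ with eigenvalue $\mu$, $|\mu|>1$. Set $Z_l=-k\int_0^\infty S(s)Jz^0_{\sigma_s(l)}ds$. Then $J^*Z_l=\mu z^0_l$, so that $Z\ne0$ and $\tilde TZ=\mu Z$.

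Choose a closed disc centered at $\mu$, disjoint from the closed unit disc, whose boundary does not meet the spectrum of $\tilde T$. We say that a bounded operator has property (P) if its spectrum meets this disc but not its boundary. Thus $\tilde T$ has property (P). By continuity of the Riesz projection, (P) is stable under small perturbations in operator norm.

\smallskip\noindent{\bf Step 2.} Let $L>0$, $P=nL$ and $X=C([-P,0];H)$. For a measurable map $\alpha:[0,P]\to[-P,0]$, define $\mathcal M_\alpha:X\to X$ by
\[
(\mathcal M_\alpha f)(t-P)=S(t)f(0)-k\int_0^tS(t-r)JJ^*f(\alpha(r))\,dr,\qquad0\le t\le P.
\]
Consider the step function
\[
\alpha_0(lL-s)=\sigma_s(l)L-P,\qquad0\le s<L,\quad l=1,\dots,n.
\]
The function $\mathcal M_{\alpha_0}f$ depends only on the samples $\mathcal Sf=(f(lL-P))_{l=1}^n\in H^n$. So $\mathcal M_{\alpha_0}=\mathcal K\mathcal S$, with $\mathcal K:H^n\to X$ bounded. Evaluating at $t=lL$ and using \eqref{decay},
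\[
\|(\mathcal S\mathcal KZ-\tilde TZ)_l\|\le Me^{-\omega L}\Big(1+\frac{2|k|}\omega\Big)\max_{l'}\|Z_{l'}\|.
\]
We fix $L$ so large that $\mathcal S\mathcal K$ has property (P). Since $\mathcal S\mathcal K$ and $\mathcal K\mathcal S$ have the same nonzero spectrum, $\mathcal M_{\alpha_0}$ has property (P).

\smallskip\noindent{\bf Step 3.} We have $\|\mathcal M_\alpha-\mathcal M_{\alpha_0}\|\le2|k|\operatorname{meas}\{\alpha\ne\alpha_0\}$. So there is a $C^\infty$ map $\alpha:[0,P]\to[-P,0]$, equal to $t-P$ near $t=0$ and near $t=P$, such that $\mathcal M_\alpha$ has property (P). The function $\tau(t)=t-\alpha(t)$ extends to a $P$-periodic $C^\infty$ function with $0<\tau\le2P$. For this delay, \eqref{Du} gives
\[
U(mP+\cdot)|_{[-P,0]}=\mathcal M_\alpha^m\big(f|_{[-P,0]}\big),\qquad m\ge0.
\]
Take $\Lambda>1$ smaller than the spectral radius of $\mathcal M_\alpha$. By the uniform boundedness principle, $\Lambda^{-m}\mathcal M_\alpha^mf$ is unbounded for some $f\in X$. Passing to the real or the imaginary part, we may take $f$ real. Any continuous extension of $f$ to $[-2P,0]$ is the required initial datum.
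\end{proof}

\subsection{The first echo}

We now construct two families for which $N^{-1}\int\|\Gamma(s)\|_*ds\ge ca^{-1/2}$. They are supported near the two ends of a short chord of $D$. We only use the first wave that travels from one end to the other.

At a point of $\partial D$ farthest from the origin, all principal curvatures are positive. So, after a rigid motion, there is a ball $B(0,r_1)\subset\Omega$ in which
\[
D=\{(x,x_d)\in\RR^{d-1}\times\RR:\ x_d>\gamma(x)\},\qquad\gamma(0)=0,\quad\nabla\gamma(0)=0,\quad\nabla^2\gamma\ge cI,
\]
with $\gamma$ smooth and Lipschitz. Set
\[
Z(x)=(x,\gamma(x)),\qquad\phi(x,y)=|Z(y)-Z(x)|.
\]
For small $y^0\neq0$, let $\ell=\phi(0,y^0)$ and $e=Z(y^0)/\ell$, and let $n_0,n_1$ be the inner unit normals at $Z(0)$ and $Z(y^0)$. The number $n_0\cdot n_1-(e\cdot n_0)(e\cdot n_1)$ tends to $1$ as $y^0\to0$. We fix $y^0$ so that this number is nonzero and $10\ell<r_1$.

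We claim that the $d\times d$ matrix
\[
\mathcal H(s,x,y)=\begin{pmatrix}s-\phi&-\phi_y\\-\phi_x&-\phi_{xy}\end{pmatrix}
\]
is invertible at $(\ell,0,y^0)$. Identify increments of $x$ and $y$ with tangent vectors $\xi\perp n_0$ and $\zeta\perp n_1$. Then
\[
\phi_x[\xi]=-e\cdot\xi,\qquad\phi_y[\zeta]=e\cdot\zeta,\qquad\phi_{xy}[\xi,\zeta]=-\ell^{-1}\big(\xi\cdot\zeta-(e\cdot\xi)(e\cdot\zeta)\big).
\]
If $(t,\zeta)$ is in the kernel, then $e\cdot\zeta=0$ and $te+\ell^{-1}\zeta=\mu n_0$ for some $\mu\in\RR$. Scalar multiplication by $e$ and by $n_1$ gives $t=\mu\,e\cdot n_0$ and $t\,e\cdot n_1=\mu\,n_0\cdot n_1$. By the choice of $y^0$ we get $\mu=0$, and so $t=0$ and $\zeta=0$. This proves the claim.

We can therefore fix disjoint closed cubes $Q\ni0$ and $Q'\ni y^0$ in $\RR^{d-1}$, of the same side $\ell_0$, and an interval $[s_1,s_2]\subset[\ell/2,2\ell]$, such that
\begin{equation}\label{cubes}
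\phi(Q\times Q')\subset(s_1,s_2),\qquad\det\mathcal H\ne0\ \text{ on }[s_1,s_2]\times Q\times Q',\qquad|Z|\le2\ell\ \text{ on }Q\cup Q'.
\end{equation}
Below, $h>0$ is a small parameter, whose required smallness does not depend on $a$.

\begin{Lemma}\label{ellipse}
For every $C_0>0$ there is $K_0>0$ with the following property. Let $h$ be small, $p\in Z(Q)$, $q\in Z(Q')$ and $z\in\OO$. If $|z-p|+|z-q|\le|p-q|+C_0h$, then $\min\{|z-p|,|z-q|\}\le K_0h$.
\end{Lemma}

\begin{proof}
By uniform convexity, the point $(1-t)p+tq$ lies at height at least $ct(1-t)$ above the graph of $\gamma$. Hence its distance from $\OO$ is at least $ct(1-t)$, with a smaller $c$.

By symmetry we may assume that $\rho:=|z-p|\le|z-q|$. Then $\rho\le\frac23|p-q|$ for small $h$. With $v=(q-p)/|q-p|$, it follows that $|z-(p+\rho v)|\ge c\rho$. On the other hand, $|z-q|\ge|p-q|-v\cdot(z-p)$, so that $\rho-v\cdot(z-p)\le C_0h$. Thus
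\[
c^2\rho^2\le|z-(p+\rho v)|^2=2\rho\big(\rho-v\cdot(z-p)\big)\le2C_0h\rho.\qedhere
\]
\end{proof}

Let $W(t)=\cos(t\sqrt{-\Delta})$, with Dirichlet conditions in $\Omega$. It is a self-adjoint contraction of $L^2(\Omega)$ which enlarges supports by at most $|t|$. For $0<t\le3\ell$ and data supported in $B(0,3\ell)$, it agrees with the propagator of $\RR^d$. The latter has kernel
\[
c_d\,\partial_t\big[\Xi(t^2-|z-z'|^2)\big],
\]
where $c_d>0$ and $\Xi$ is the distribution denoted by $\chi_+^{(1-d)/2}$ in \cite[Sections 3.2 and 6.2]{Hbook}. It is real, nonzero, homogeneous of degree $(1-d)/2$ and supported in $[0,\infty)$. In particular, no derivative of $\Xi$ vanishes identically on $(-1,1)$. So we can fix a real $\theta_0\in C_c^\infty(-1,1)$ such that $\theta:=\theta_0^{(d)}$ satisfies
\[
\Upsilon(0)=1,\qquad\text{where }\ \Upsilon(b):=-\langle\Xi,\theta'(\cdot+b)\rangle.
\]

For $r\in[\ell/4,2\ell]$ set $W_h(r)=\int_0^\infty\theta\big(\frac{t-r}h\big)W(t)\,dt$. Let $z,z'\in B(0,3\ell)$, $\rho=|z-z'|$ and $b=(\rho-r)/h$. The substitution $t=\rho+h\varsigma$ gives $t^2-\rho^2=h(2\rho+h\varsigma)\varsigma$. By homogeneity, the kernel of $W_h(r)$ at $(z,z')$ is
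\begin{equation}\label{kernel}
-c_d\,h^{\frac{1-d}2}\big\langle\Xi(\varsigma),(2\rho+h\varsigma)^{\frac{1-d}2}\theta'(\varsigma+b)\big\rangle
=c_d\,(2\rho h)^{\frac{1-d}2}\big(\Upsilon(b)+O(h)\big)
\end{equation}
as $h\to0$, uniformly in $r$ and for $b$ in bounded sets.

The next lemma is a form of the classical $L^2$ estimate for averaging operators with nonvanishing rotational curvature. We follow the device of \cite[Chapter XI, \S3]{Stein}.

\begin{Lemma}\label{Radon}
For small $h$ and all $s\in\RR$, the operator $K_s:L^2(Q')\to L^2(Q)$ with kernel $\theta\big(\frac{s-\phi(x,y)}h\big)$ has norm at most $Ch^{d/2}$.
\end{Lemma}

\begin{proof}
We use H\"ormander's theorem (\cite{H73}; see also \cite[Chapter IX, \S1.1]{Stein}). It states that, if $\Psi$ is real and smooth, $b\in C_c^\infty(\RR^d\times\RR^d)$, and the mixed Hessian of $\Psi$ is invertible on the support of $b$, then the operator on $L^2(\RR^d)$ with kernel $e^{i\mu\Psi}b$ has norm $O(|\mu|^{-d/2})$, for real $\mu\neq0$. For a compact family of phases which are nondegenerate on a fixed compact set containing the support of $b$, the constant is controlled by a fixed $C^m$ norm of $b$.

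For small $h$, $K_s=0$ unless $s\in[s_1,s_2]$. Write $\theta(t)=\int e^{i\mu t}\vartheta(\mu)\,d\mu$. Then $\vartheta$ is a Schwartz function vanishing to order $d$ at $0$. Let $\eta\in C_c^\infty(1,2)$ with $\int\eta=1$. Substituting $\mu=rx_0y_0$ and averaging in $x_0,y_0$, we get
\[
\theta\Big(\frac{s-\phi(x,y)}h\Big)=\int_\RR\iint e^{i(r/h)\Psi_s}\,b_r(x_0,y_0)\,dx_0\,dy_0\,dr,
\]
where
\[
\Psi_s=x_0y_0\big(s-\phi(x,y)\big),\qquad b_r=x_0y_0\,\eta(x_0)\eta(y_0)\,\vartheta(rx_0y_0).
\]
The mixed Hessian of $\Psi_s$ with respect to $(x_0,x)$ and $(y_0,y)$ has determinant $(x_0y_0)^{d-1}\det\mathcal H$. By \eqref{cubes}, it is nonzero for $(x,y)$ in a neighborhood of $Q\times Q'$. We multiply $b_r$ by a cut-off function supported in this neighborhood and equal to $1$ on $Q\times Q'$.

Every $C^m$ norm of the resulting amplitude is $O(\min\{|r|^d,|r|^{-2}\})$. We apply H\"ormander's theorem, testing on functions which are constant in $x_0,y_0\in(1,2)$, and obtain
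\[
\|K_s\|\le C\int_\RR\min\{|r|^d,|r|^{-2}\}\,\Big(\frac h{|r|}\Big)^{d/2}dr\le Ch^{d/2}.\qedhere
\]
\end{proof}

Let $\delta\in(0,1)$, and suppose that $\ell_0/(\delta h)$ is an integer. Divide $Q$ and $Q'$ into $N=(\ell_0/(\delta h))^{d-1}$ cubes $Q_i$, respectively $Q'_j$, of side $\delta h$. The cells
\[
V_i=\{(x,x_d):\ x\in Q_i,\ \gamma(x)-\delta h<x_d<\gamma(x)\}\subset\OO
\]
have volume $(\delta h)^d$ and disjoint interiors. So the functions $\psi_i=(\delta h)^{-d/2}\mathbf 1_{V_i}$ are orthonormal in $Y$. We define $V'_j$ and $\psi'_j$ from $Q'_j$ in the same way, and we let $\Gamma_{ij}(s)=\langle G(s)\psi_i,\psi'_j\rangle$.

\begin{Lemma}\label{echo}
There is $\delta_0>0$, depending only on $\Omega$ and $D$, such that the following holds. If $\delta\le\delta_0$, $a\ge1$ and $ah\le\delta^{d+1}$, then
\[
\int_0^\infty\theta\Big(\frac{s-\phi(x,y)}h\Big)\Gamma_{ij}(s)\,ds\ge c\,\delta^dh^{\frac{d+1}2}
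\]
for all $i,j$ and all $x\in Q_i$, $y\in Q'_j$.
\end{Lemma}

\begin{proof}
The constants in this proof do not depend on $\delta$. Note that $h\le\delta$, so $h$ is small if $\delta_0$ is. Let $p=Z(x)$, $q=Z(y)$ and $r=|p-q|$. Then $V_i\subset B(p,C_1\delta h)$ and $V'_j\subset B(q,C_1\delta h)$ for a constant $C_1$.

We have $A=A_0-aJJ^*$ and $J^*e^{tA_0}J=\chi W(t)$ on $Y$. By the Dyson--Phillips expansion, the integral in the statement equals $\sum_{m\ge0}(-a)^mI_m$, where
\[
I_m=\int_{(0,\infty)^{m+1}}\theta\Big(\frac{t_0+\dots+t_m-r}h\Big)\big\langle W(t_m)\chi W(t_{m-1})\cdots\chi W(t_0)\psi_i,\psi'_j\big\rangle\,dt_0\cdots dt_m.
\]

The first term is $I_0=\langle W_h(r)\psi_i,\psi'_j\rangle$. On $V'_j\times V_i$ we can use \eqref{kernel} with $|b|\le2C_1\delta$. Since $\Upsilon$ is continuous and $\Upsilon(0)=1$, for small $\delta_0$ we get
\begin{equation}\label{I0}
I_0\ge c\,(\delta h)^dh^{\frac{1-d}2}=c\,\delta^dh^{\frac{d+1}2}.
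\end{equation}

Now let $m\ge1$. On the support of the integrand, $t_0+\dots+t_m\le r+h$. Consider the factor $\chi$ between $W(t_l)$ and $W(t_{l-1})$, and move the operators on its left onto $\psi'_j$. By finite speed of propagation, $\chi$ is then integrated against a product of two functions, supported respectively in
\[
\{|z-p|\le t_0+\dots+t_{l-1}+C_1h\}\quad\text{and}\quad\{|z-q|\le t_l+\dots+t_m+C_1h\}.
\]
Take $K_0\ge C_1$ from Lemma \ref{ellipse}, with $C_0=1+2C_1$. Let $\chi_1$ and $\chi_2$ be the characteristic functions of the disjoint sets $\OO\cap B(p,K_0h)$ and $\OO\cap B(q,K_0h)$. Then the factors $\chi$ can be replaced, one after the other, by $\chi_1+\chi_2$. Moreover $\psi_i=\chi_1\psi_i$ and $\psi'_j=\chi_2\psi'_j$.

Expand the product. Each term contains an odd number of passages between $\chi_1$ and $\chi_2$. A passage at the factor $W(t_l)$ gives zero unless $t_l\ge r-2K_0h$. As $3(r-2K_0h)>r+h$ for small $h$, only the $m+1$ terms with exactly one passage remain.

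In such a term, the $m$ times other than $t_l$ have sum $t'\le(2K_0+1)h$. Integrating first in $t_l$ produces the operator $\chi_2W_h(r-t')\chi_1$. By \eqref{kernel}, with $|b|\le4K_0+1$, its kernel is bounded by $Ch^{(1-d)/2}$. Hence its norm is at most $Ch^{(d+1)/2}$. All the other factors are contractions, so
\[
|I_m|\le C(m+1)\frac{\big((2K_0+1)h\big)^m}{m!}\,h^{\frac{d+1}2}.
\]
Consequently $\sum_{m\ge1}a^m|I_m|\le C\,ah\,h^{(d+1)/2}\le C\delta^{d+1}h^{(d+1)/2}$. For small $\delta_0$ this is less than half of the lower bound \eqref{I0}.
\end{proof}

\begin{Theorem}\label{instability}
There is $c_2>0$, depending only on $\Omega$ and $D$, with the following property. For every $a\ge1$ and every real constant $k$ with $|k|\ge c_2\sqrt a$, problem \eqref{wave} has a destabilizing time delay which is $C^\infty$, periodic and strictly positive.
\end{Theorem}

\begin{proof}
Fix $\delta=\min\{\delta_0,\ell_0,1/2\}$. From now on the constants may depend on $\delta$. Given $a\ge1$, choose
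\[
h\in\Big[\frac{\delta^{d+1}}{2a},\frac{\delta^{d+1}}a\Big]
\]
such that $\ell_0/(\delta h)$ is an integer. This is possible because $\ell_0a\delta^{-d-2}\ge1$.

Let $\Theta_{ij}(s)$ be the mean value of $\theta\big(\frac{s-\phi}h\big)$ on $Q_i\times Q'_j$. Then $(\delta h)^{d-1}\Theta(s)$ is the matrix of $K_s$ with respect to the normalized characteristic functions of the cubes. By Lemma \ref{Radon}, $\|\Theta(s)\|\le Ch^{1-d/2}$. Averaging the inequality of Lemma \ref{echo} over $Q_i\times Q'_j$ and summing over $i,j$, we find
\[
cN^2h^{\frac{d+1}2}\le\int_0^\infty\sum_{i,j}\Theta_{ij}(s)\Gamma_{ij}(s)\,ds\le Ch^{1-\frac d2}\int_0^\infty\|\Gamma(s)\|_*\,ds.
\]
Since $N\ge ch^{1-d}$, it follows that
\[
\frac1N\int_0^\infty\|\Gamma(s)\|_*\,ds\ge cNh^{d-\frac12}\ge ch^{1/2}\ge\frac c{\sqrt a}.
\]
So \eqref{crit} holds whenever $|k|\ge c_2\sqrt a$ with $c_2$ large enough, and Theorem \ref{criterion} applies.
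\end{proof}

Theorems \ref{stability} and \ref{instability} together prove \eqref{main}.

\begin{Remark}
The period and the size of the delay constructed above depend on $a$ and $k$, and they are very large. We do not know whether the threshold still has order $\sqrt a$ when $\bar\tau$ is prescribed. The lower bound, of course, remains valid in that case.
\end{Remark}

\section{Examples}\label{examples}

In this section $k$ is constant and $a$ is any positive number.

\subsection{Dilated domains}

Consider \eqref{wave} in the domain $R\Omega$, with undamped region $RD$. The function $u(Rx,Rt)$ solves the original problem with coefficients $Ra$, $Rk$ and delay $\tau(Rt)/R$. By \eqref{main}, if $Ra\ge1$ the threshold in $R\Omega$ lies between $c_1\sqrt{a/R}$ and $c_2\sqrt{a/R}$. In particular, for any $a>0$ and $k\ne0$, there is a destabilizing delay as soon as $R$ is large enough.

\subsection{The fully damped wave equation}\label{full}

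For comparison, we give the elementary argument showing that, if $D$ is empty and $|k|<a/2$, then all solutions decay exponentially for every time delay.

Expand the solution in Dirichlet eigenfunctions. The mode $U_j$ with eigenvalue $\mu_j^2$ has the scalar impulse response $g'$, where
\[
g''+ag'+\mu_j^2g=0,\qquad g(0)=0,\quad g'(0)=1.
\]
If $a\ge2\mu_j$, then $g$ increases to a single maximum and then decreases to $0$. Since $g'+ag\le1$, this maximum is at most $1/a$, and so $\int_0^\infty|g'|\,dt\le2/a$. If $a=2\mu_j\cos\vartheta$ with $0<\vartheta<\pi/2$, summing over the extrema of $g$ gives
\[
\int_0^\infty|g'|\,dt=\frac2{\mu_j}\,\frac{e^{-\vartheta\cot\vartheta}}{1-e^{-\pi\cot\vartheta}}\le\frac2{\mu_j}\,\frac{e^{-\cos\vartheta}}{1-e^{-2\cos\vartheta}}=\frac1{\mu_j\sinh(\cos\vartheta)}\le\frac2a.
\]

So each mode satisfies \eqref{gain} with $2|k|/a<1$ in place of $1/4$. We argue as in Theorem \ref{stability}, starting at time $\bar\tau$. This gives $\|U_j(t)\|\le C'e^{-\beta t}\max_{[0,\bar\tau]}\|U_j\|$, with $C'$ and $\beta>0$ independent of $j$. Finally,
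\[
\max_{[0,\bar\tau]}\|U_j\|\le\|U_j(0)\|+|k|\int_0^{\bar\tau}\|U_j(s-\tau(s))\|\,ds,
\]
and the right-hand side is square summable in $j$. Hence $\|U(t)\|$ decays exponentially.

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20:207--229, 1967.

\bibitem{Briat} C. Briat. Stability and performance analysis of linear positive systems with delays using input-output methods. arXiv:1703.00405, 2017.

\bibitem{CBP} H. Chellaoua, Y. Boukhatem and C. Pignotti. Well-posedness and exponential stability for abstract evolution equations with delay in the nonlinear source: frictional and viscoelastic cases. arXiv:2609.08986, 2026.

\bibitem{CHT} H. Christianson, A. Hassell and J.A. Toth. Exterior mass estimates and $L^2$ restriction bounds for Neumann data along hypersurfaces. arXiv:1303.4319, 2013.

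\bibitem{CP} E. Continelli and C. Pignotti. Exponential decay of solutions to linear evolution equations with time-dependent time delay. arXiv:2404.03467, 2024.

\bibitem{DO} M.A. Dahleh and Y. Ohta. A necessary and sufficient condition for robust BIBO stability. \emph{Systems Control Lett.}, 11:271--275, 1988.

\bibitem{Datko} R. Datko. Not all feedback stabilized hyperbolic systems are robust with respect to small time delays in their feedbacks. \emph{SIAM J. Control Optim.}, 26:697--713, 1988.

\bibitem{DLP} R. Datko, J. Lagnese and M.P. Polis. An example on the effect of time delays in boundary feedback stabilization of wave equations. \emph{SIAM J. Control Optim.}, 24:152--156, 1986.

\bibitem{FNV} E. Fridman, S. Nicaise and J. Valein. Stabilization of second order evolution equations with unbounded feedback with time-dependent delay. \emph{SIAM J. Control Optim.}, 48:5028--5052, 2010.

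\bibitem{H73} L. H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.}, 11:1--11, 1973.

\bibitem{Hbook} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem{KP} V. Komornik and C. Pignotti. Energy decay for evolution equations with delay feedbacks. \emph{Math. Nachr.}, 295:377--394, 2022.

\bibitem{Krivine} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris S\'er. A-B}, 284:A445--A446, 1977.

\bibitem{Lions} J.-L. Lions. \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1. Masson, 1988.

\bibitem{NN} H.-M. Nguyen and L.V. Nguyen. Generalized impedance boundary conditions for strongly absorbing obstacles: the full wave equations. arXiv:1404.5580, 2014.

\bibitem{NP06} S. Nicaise and C. Pignotti. Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks. \emph{SIAM J. Control Optim.}, 45:1561--1585, 2006.

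\bibitem{NP11} S. Nicaise and C. Pignotti. Interior feedback stabilization of wave equations with time dependent delay. \emph{Electron. J. Differential Equations}, 2011(41):1--20, 2011.

\bibitem{NP15} S. Nicaise and C. Pignotti. Exponential stability of abstract evolution equations with time delay. \emph{J. Evol. Equ.}, 15:107--129, 2015.

\bibitem{NPV} S. Nicaise, C. Pignotti and J. Valein. Exponential stability of the wave equation with boundary time-varying delay. \emph{Discrete Contin. Dyn. Syst. Ser. S}, 4:693--722, 2011.

\bibitem{OPJ} M. Ogura, V.M. Preciado and R.M. Jungers. Efficient method for computing lower bounds on the $p$-radius of switched linear systems. arXiv:1503.03034, 2015.

\bibitem{P12} C. Pignotti. A note on stabilization of locally damped wave equations with time delay. \emph{Systems Control Lett.}, 61:92--97, 2012.

\bibitem{Stein} E.M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

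\bibitem{Tataru} D. Tataru. On the regularity of boundary traces for the wave equation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 26:185--206, 1998.

\bibitem{Zuazua} E. Zuazua. Exponential decay for the semilinear wave equation with locally distributed damping. \emph{Comm. Partial Differential Equations}, 15:205--235, 1990.

\end{thebibliography}
\end{document}
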